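\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Kf}{\mathsf{K4}}
\newcommand{\Sf}{\mathsf{S4}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\Grz}{\mathsf{Grz}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\clip}[1]{[#1]_0^1}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}{\mathsf{step}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tp}{\operatorname{tp}}

\title{Transitivity Breaks Uniform Interpolation\\ in Non-Expansive Fuzzy Modal Logic}
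\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebhart, Schr\"oder and Wild have shown that over the class of all fuzzy Kripke frames, non-expansive fuzzy modal logic has uniform interpolants of exponential size. We show that neither the existence of interpolants nor the size bound survives when accessibility is required to be min-transitive. Over finite fuzzy orders, strict or reflexive, even Craig interpolation fails, although the two-valued counterparts $\mathbf{GL}$ and $\mathbf{Grz}$ have uniform interpolation. No continuous monotone unary connectives supply the missing interpolant. Threshold judgements nevertheless have uniform interpolants over these frames, and one \L{}ukasiewicz sum combines them into an interpolant for formulae. Over all transitive frames, and over all reflexive transitive frames, Craig interpolation holds and uniform interpolation fails. In each of these positive results, the optimal worst-case modal depth of interpolants is $2^{\Theta(n)}$ and their optimal syntax-tree size is $2^{2^{\Theta(n)}}$. The lower bounds hold even if interpolants may use all \L{}ukasiewicz connectives.
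\end{abstract}

\section{Introduction}

\emph{Fuzzy modal logics} and fuzzy description logics assign degrees both to properties and to relations. Many such relations, for instance graded parthood or preference, are \emph{transitive}: the degree of $(x,z)$ is at least the minimum of the degrees of $(x,y)$ and $(y,z)$. This condition goes back to Zadeh's fuzzy orderings~\cite{Zadeh71} and is a standard feature of expressive fuzzy description logics~\cite{StoilosEA07,BorgwardtPenaloza13}.

\emph{Non-expansive fuzzy modal logic}~\cite{WildEA18,GebhartEA25} adds constant shifts to the Zadeh connectives. Gebhart, Schr\"oder and Wild~\cite{GSW26} prove that it has uniform interpolation over arbitrary fuzzy frames, with interpolants of exponential size and no increase in modal depth. Their proof has two stages. It first interpolates \emph{threshold judgements} such as $\phi\ge A$, and then merges the interpolants for all thresholds~$A$ into one formula. The outcome matches the two-valued logic~$\mathbf K$. One may therefore expect the match to extend to transitive frames, where the two-valued situation is well understood: $\mathbf{K4}$ and $\mathbf{S4}$ have Craig interpolation but not uniform interpolation~\cite{GhilardiZawadowski95,Bilkova07}, while the logics $\mathbf{GL}$ and $\mathbf{Grz}$ of finite strict and finite partial orders have both~\cite{Shavrukov93,Visser96}.

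We show that this expectation fails, and determine what holds instead. Write $\Kf$, $\Sf$, $\GL$, $\Grz$ for the four corresponding classes of fuzzy frames; the last two consist of finite frames.

\begin{enumerate}
\item \emph{Interpolants need not exist} (Theorem~\ref{thm:failure}). Uniform interpolation fails over every class of transitive frames that contains $\GL$ or $\Grz$. Over $\GL$ and $\Grz$ themselves, Craig interpolation fails as well. Both failures persist if interpolants may use arbitrary continuous monotone unary connectives.
\item \emph{Only the second stage fails} (Theorem~\ref{thm:judgements}, Corollary~\ref{cor:sum}). Over $\GL$ and $\Grz$, every threshold judgement has a uniform interpolant. These interpolants can be merged, but by a \L{}ukasiewicz sum, which lies outside the logic. Over $\Kf$ and $\Sf$, Craig interpolation holds for formulae (Theorem~\ref{thm:craig}).
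\item \emph{The interpolants that exist are doubly exponential} (Theorem~\ref{thm:lower}). The constructions in item~2 yield modal depth $2^{O(n)}$ and size $2^{2^{O(n)}}$. Both bounds are optimal, already for eliminating one atom, and even if interpolants may use any connectives that are monotone or antitone in each argument.
\end{enumerate}

As in~\cite{GSW26}, size means the size of the syntax tree. If subformulae may be shared, our argument gives only the exponential lower bound implied by the modal depth.

Both negative results rest on the fact that a modality, read at a threshold, sees only edges above a certain degree. Shifts thus turn one transitive fuzzy relation into a chain of nested transitive relations, and a chain of $k$ such relations can address each step of a path of length about~$2^k$. Moreover, the relations move with the threshold: below~$\half$ the diamond sees more edges than the box, and above~$\half$ it sees fewer. Over finite orders, the right interpolant depends on which of the two sees more, and no formula of the logic can switch between the two cases.

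\paragraph{Organization} Section~\ref{sec:prelim} fixes the logic and the frame classes. The counterexample is given in Section~\ref{sec:failure} and the size lower bound in Section~\ref{sec:lower}. Section~\ref{sec:normal} prepares the matching upper bounds, which are obtained for judgements in Section~\ref{sec:judgements} and for formulae in Section~\ref{sec:craig}. Two proofs are deferred to the appendix.

\paragraph{Related work} The closest work is~\cite{GSW26}, from which we take the two notions of interpolation, truncated shifts, and the idea of treating thresholds symbolically. We know of no earlier interpolation results over transitive fuzzy frames. Failures of Craig interpolation in propositional fuzzy logics~\cite{BaazVeith99} have a different cause, since the propositional fragment of our logic does interpolate. Alternating chains also underlie the failure of uniform interpolation in~$\mathbf{S4}$~\cite{GhilardiZawadowski95}, but that argument does not affect finite orders.

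For two-valued $\mathbf{K4}$, $\mathbf{S4}$, $\mathbf{GL}$ and $\mathbf{Grz}$, ten Cate, Kuijer and Wolter~\cite{TenCateEA25} give tight exponential bounds on Craig interpolants with shared subformulae. Iterating a connective that uses its argument twice is a known source of exponential lower bounds on formula size~\cite{DitmarschEA14,BerkholzEA24}, and combining such a bound with exponentially long paths gives doubly exponential ones for fixpoint formulae~\cite{JungKolodziejski24}. Our lower bound follows this pattern. It has to cope in addition with the shortcuts that transitivity creates and with real-valued connectives. Our upper bounds adapt two standard methods: interpolation by type elimination (see~\cite{BezhanishviliEA25}), and the elimination of fixpoints in $\mathbf{GL}$ due to de Jongh and Sambin~\cite{Sambin76}. All proofs below are self-contained.

\section{Preliminaries on Transitive Fuzzy Frames and Interpolation}\label{sec:prelim}

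\paragraph{Syntax and semantics} \emph{Formulae} are given by
\[
\phi,\psi::=p\mid 0\mid\neg\phi\mid\phi\ominus c\mid\phi\land\psi\mid\Diamond\phi\qquad(p\text{ an atom},\ c\in[0,1]),
\]
and $|\phi|$ is the number of nodes of the syntax tree. A \emph{frame} is a nonempty set~$W$ with a map $R\colon W\times W\to[0,1]$. A \emph{model} also gives each atom a value in $[0,1]$ at each world. The value $\phi(x)$ at a world~$x$ is defined by reading $\neg$ as $1-(\cdot)$, $\ominus$ as truncated subtraction, $\land$ as minimum, and
\[
(\Diamond\phi)(x)=\sup\nolimits_y\min(R(x,y),\phi(y)).
\]
Constants and the duals $\lor$, $\Box$, $(\cdot)\oplus c$ are definable. Pushing negations down to the atoms gives a \emph{negation normal form} of linear size. A \emph{hedge} is a continuous nondecreasing map $h\colon[0,1]\to[0,1]$ used as an additional unary connective. Shifts are hedges. Formulae with hedges also have negation normal forms, as $r\mapsto1-h(1-r)$ is again a hedge.

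Put $\clip{r}=\min(1,\max(0,r))$. For $b\in\mathbb R$, let $S_b\theta$ be the shifted formula with value $\clip{\theta(x)+b}$. We define $\Diamond_b\theta=S_b\Diamond S_{-b}\theta$ and $\Box_b\theta=S_b\Box S_{-b}\theta$. The map $r\mapsto\clip{r+b}$ commutes with nonempty suprema and infima, and $S_bS_{-b}$ clamps values to the interval from $\clip b$ to $\clip{1+b}$. Hence
\begin{equation}\label{eq:shifted}
\begin{aligned}
(\Diamond_b\theta)(x)&=\clip b\lor\sup\nolimits_y\bigl(\clip{R(x,y)+b}\land\theta(y)\bigr),\\
(\Box_b\theta)(x)&=\clip{1+b}\land\inf\nolimits_y\bigl(\clip{1-R(x,y)+b}\lor\theta(y)\bigr).
\end{aligned}
\end{equation}

\begin{defn}
A frame is \emph{transitive} if $R(x,z)\ge\min(R(x,y),R(y,z))$ for all $x,y,z$. We use the following classes.
\begin{itemize}
\item $\Kf$: all transitive frames.
\item $\Sf$: the transitive frames with $R(x,x)=1$ for all~$x$.
\item $\GL$: the finite transitive frames with $R(x,x)=0$ for all~$x$.
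\item $\Grz$: the finite frames in $\Sf$ in which $R(x,y)>0$ and $R(y,x)>0$ imply $x=y$.
\end{itemize}
A class $\C\subseteq\Kf$ is \emph{rich} if it contains $\GL$ or $\Grz$. A frame is \emph{Noetherian} if it has no infinite sequence of worlds with $x_i\ne x_{i+1}$ and $R(x_i,x_{i+1})>0$ for all~$i$.
\end{defn}
All four classes are rich, and the frames in $\GL$ and $\Grz$ are Noetherian.

\paragraph{Interpolation} We write $\models_\C\phi\le\psi$ if $\phi(x)\le\psi(x)$ at all worlds of all models on frames in~$\C$. A \emph{Craig interpolant} of this inequality is a formula~$\chi$ in the atoms common to $\phi$ and $\psi$ with $\models_\C\phi\le\chi$ and $\models_\C\chi\le\psi$. A \emph{uniform interpolant} of~$\phi$ w.r.t.~$p$ is a $p$-free formula~$\chi$ such that $\models_\C\phi\le\chi$, and $\models_\C\chi\le\psi$ for all $p$-free~$\psi$ with $\models_\C\phi\le\psi$.

A \emph{(threshold) judgement} has the form $\phi\bowtie c$ with ${\bowtie}\in\{\ge,>,\le,<\}$, and holds at~$x$ if $\phi(x)\bowtie c$. Uniform interpolants of judgements are defined in the same way, with worldwise implication between judgements in place of~$\le$.

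\section{Failure of Interpolation}\label{sec:failure}

The counterexample describes a game. One player moves from worlds where $q$ holds to worlds where it fails, the other moves in the opposite way, and a player who cannot move loses. For a literal~$\ell$ put $\ell^\circ=\ell\ominus\frac14$, so that $\ell^\circ>\frac25$ implies $\ell>\half$. Identifying $\neg\neg q$ with~$q$, define
\begin{align*}
\step_\ell(\theta)&=\bigl(\ell^\circ\land\Diamond((\neg\ell)^\circ\land\theta)\bigr)\lor\bigl((\neg\ell)^\circ\land\Box((\neg\ell)^\circ\lor\theta)\bigr),\\
\win(p,\ell)&=p^\circ\land\beta\land\Box_{-1/4}\beta,\qquad\text{where }\beta=(\neg p)^\circ\lor\step_\ell(p^\circ).
\end{align*}
Thus $\win(p,\ell)$ says that $p$ marks a region in which the player owning the $\ell$-worlds can stay. With $\omega_0=1$ and $\omega_{m+1}=\step_q(\omega_m)$, we put
\[
\phi=\win(p,q)\land\tfrac35,\qquad\psi=\neg\win(p',\neg q)\lor\tfrac25,\qquad\psi_m=\omega_m\lor\tfrac25 .
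\]

\begin{theorem}[Failure of interpolation]\label{thm:failure}
Let $\C$ be a rich class.
\begin{enumerate}
\item The formula $\phi$ has no uniform interpolant w.r.t.~$p$ over~$\C$.
\item If all frames in $\C$ are Noetherian, then $\models_\C\phi\le\psi$, and this inequality has no Craig interpolant over~$\C$.
\end{enumerate}
Both statements remain true if interpolants may contain arbitrary hedges.
\end{theorem}

\begin{lemma}\label{lem:valid}
We have $\phi\le\psi_m$ on all transitive frames, and $\phi\le\psi$ on all Noetherian transitive frames.
\end{lemma}
\begin{proof}
Let $\frac25<A<\phi(x)$, so that $A<\frac35$. Call $z$ \emph{near} if $z=x$ or $R(x,z)>\frac25$. By transitivity, an edge of degree above $\frac25$ leads from a near world to a near world. By~\eqref{eq:shifted}, $\beta(z)>A$ for all near~$z$. Hence
\begin{equation}\label{eq:near}
\step_q(p^\circ)(z)>A\quad\text{for all near $z$ with }p(z)>\half,
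\end{equation}
and $x$ is such a world.

By induction on~$m$, all these worlds satisfy $\omega_m(z)\ge A$. Indeed, the diamond in~\eqref{eq:near} is witnessed by an edge of degree above~$A$, and the box constrains only edges of degree at least $1-A$. Both kinds of edges lead to near worlds, where $p^\circ>A$ implies $\omega_m\ge A$ by induction. As $A$ was arbitrary, $\phi(x)\le\psi_m(x)$.

Now suppose that $\psi(x)<A<\phi(x)$. Then $\win(p',\neg q)(x)>1-A>\frac25$. As before, $\step_{\neg q}(p'^\circ)(z)>1-A$ for all near~$z$ with $p'(z)>\half$. Call a near world \emph{live} if both $p$ and $p'$ exceed $\half$ there; thus $x$ is live. Let $z$ be live. By~\eqref{eq:near}, $q(z)\ne\half$. If $q(z)>\half$, then~\eqref{eq:near} gives $z'$ with $R(z,z')>A$, $q(z')<\half$ and $p(z')>\half$. Since $\Box(q^\circ\lor p'^\circ)$ exceeds $1-A$ at~$z$, also $p'(z')>\half$. So $z'\neq z$ is live. The case $q(z)<\half$ is symmetric. Iterating, we see that the frame is not Noetherian.
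\end{proof}

For $d,n\ge1$ and $0<\eps<\frac1{10}$, the model $\mathcal M(d,n,\eps)$ consists of \emph{layers} $0,\dots,n$. Each layer contains two paths $x_0,\dots,x_{2d+1}$ and $y_0,\dots,y_{2d}$. The nonzero degrees are as follows.
\begin{itemize}
\item Within a layer, the edges $(x_i,x_{i+1})$ for even~$i$ and $(y_i,y_{i+1})$ for odd~$i$ have degree $\half+\eps$. We call them \emph{heavy}.
\item Within a layer, all other pairs $(x_i,x_j)$ and $(y_i,y_j)$ with $i<j$ have degree~$\half$.
\item Every world sees every world of every lower layer with degree $\half-\eps$.
\end{itemize}
No two heavy edges are consecutive, so the frame is in~$\GL$. Adding loops of degree~$1$ gives a frame in~$\Grz$, and the following arguments cover both versions. We set $q=1$ at the worlds with even index, $p=1$ at the worlds~$x_i$, and $p'=1$ at the worlds~$y_i$. All other values of atoms are~$0$.

\begin{lemma}\label{lem:values}
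In every layer, $\phi(x_0)>\half$, $\psi(y_0)<\half$ and $\psi_{2d+1}(y_0)<\half$.
\end{lemma}
\begin{proof}
We have $\step_q(p^\circ)\ge\half+\eps$ at each~$x_i$. For even~$i$, use the heavy edge. For odd~$i$, note that all edges leaving the path have degree at most $\half-\eps$. So $\beta\ge\half+\eps$ everywhere, and $\phi(x_0)\ge\half+\eps$. Symmetrically, $\win(p',\neg q)(y_0)\ge\half+\eps$, which gives the second claim.

For the third, we show $\omega_m(y_i)\le\half-\eps$ for $m>2d-i$ by downward induction on~$i$. For even~$i$, only the diamond disjunct matters. In it, $y_i$ itself contributes~$0$, while lower layers and the worlds $y_j$ with $j>i$ contribute at most $\half-\eps$. For odd~$i$, only the box disjunct matters, and the heavy edge to $y_{i+1}$ bounds it by $\half-\eps$.
\end{proof}

The next lemma says that no formula in the remaining atoms places $x_0$ and $y_0$ strictly on these two sides of~$\half$ in all the models.

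\begin{lemma}\label{lem:simulation}
Let $\chi$ be a formula with hedges that contains neither $p$ nor~$p'$. Then there are $d,n,\eps$ and a layer of $\mathcal M(d,n,\eps)$ in which $\chi(x_0)>\half$ implies $\chi(y_0)\ge\half$.
\end{lemma}
\begin{proof}
Let $\chi$ be in negation normal form, with $n$ nodes and modal depth at most $d\ge1$. For an occurrence~$\theta$ of a subformula, let $g_\theta$ be the composite of the hedges, including shifts, above it in the syntax tree. Put $\hat\theta(w)=g_\theta(\theta(w))$, so that $\hat\chi=\chi$. On finite models, hatted values commute with $\land$ and $\lor$, and $\widehat{h(\theta)}=\hat\theta$. With $g=g_\theta$, we also have
\[
\widehat{\Diamond\theta}(w)=\max_v\bigl(g(R(w,v))\land\hat\theta(v)\bigr),\qquad
\widehat{\Box\theta}(w)=\min_v\bigl(g(1-R(w,v))\lor\hat\theta(v)\bigr).
\]
By continuity, choose $\eps$ so small that each $g_\theta$ with $g_\theta(\half)\ne\half$ stays strictly on one side of $\half$ on $[\half-\eps,\half+\eps]$.

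Call $\Diamond\theta$ \emph{wide} if $g(\half)>\half$, and $\Box\theta$ \emph{wide} if $g(\half)<\half$. Suppose that a wide diamond has hatted value above~$\half$ at~$w$, with witness~$v$. If $R(w,v)=0$, then $v$ is a witness for every world. Otherwise it is a witness for every world in a layer above that of~$w$, because $g(\half-\eps)>\half$. Likewise, if a wide box has hatted value at most~$\half$ at~$w$, then the same holds in all higher layers. So for each wide occurrence, the condition `hatted value above~$\half$' is non-constant on at most one layer. Fix one of the $n+1$ layers on which all these conditions are constant.

We show by induction on~$\theta$ that in this layer,
\[
\hat\theta(x_i)>\half\quad\Longrightarrow\quad\hat\theta(y_i)\ge\half
\]
whenever $\theta$ has modal depth at most $d-i$. Only the modalities that are not wide need an argument.

Let $g(\half)\le\half$, and let $v$ witness $\widehat{\Diamond\theta}(x_i)>\half$. Then $R(x_i,v)>\half$, so the edge is a loop or heavy. If it is a loop, then $y_i$ witnesses $\widehat{\Diamond\theta}(y_i)\ge\half$ by induction. Otherwise $v=x_{i+1}$ and $g(\half+\eps)>\half$, which forces $g(\half)=\half$. As $R(y_i,y_{i+1})\ge\half$, the world $y_{i+1}$ is a witness by induction.

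Let $g(\half)\ge\half$, and let $v$ witness $\widehat{\Box\theta}(y_i)<\half$. Again the edge is a loop or heavy. If it is a loop, then $x_i$ witnesses $\widehat{\Box\theta}(x_i)\le\half$ by induction. Otherwise $v=y_{i+1}$ and $g(\half-\eps)<\half$, which forces $g(\half)=\half$. As $R(x_i,x_{i+1})\ge\half$, the world $x_{i+1}$ witnesses $\widehat{\Box\theta}(x_i)\le\half$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Let $\chi$ be an interpolant of either kind. It does not contain~$p$. It does not contain~$p'$ either, after renaming $p'$ in the first case. Take the model and layer from Lemma~\ref{lem:simulation}, in a version that belongs to~$\C$. By Lemma~\ref{lem:values}, $\chi(x_0)\ge\phi(x_0)>\half$, so $\chi(y_0)\ge\half$. Hence $\chi$ is neither below $\psi_{2d+1}$ nor below~$\psi$. This contradicts Lemma~\ref{lem:valid}.
\end{proof}

\section{A Doubly Exponential Lower Bound}\label{sec:lower}

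A connective $[0,1]^m\to[0,1]$ is \emph{separately monotone} if fixing all arguments but one always leaves a nondecreasing or a nonincreasing function. Examples are the connectives of our logic, all hedges, all t-norms and their residua, and \L{}ukasiewicz disjunction.

\begin{theorem}[Lower bound]\label{thm:lower}
For $k\ge2$ there are formulae $\phi_k,\psi_k$ of size $O(k)$ and a rational $\delta>0$ with the following properties. We have $\models_\Kf\phi_k\le\psi_k$, and $p$ is the only atom of $\phi_k$ not in~$\psi_k$. Over any rich class, every Craig interpolant of $\phi_k\le\psi_k$, and every uniform interpolant of the judgement $\phi_k\ge\delta$ w.r.t.~$p$, has
\[
\text{modal depth at least }2^{k-1}\qquad\text{and size at least }2^{2^{k-1}}.
\]
This holds even if interpolants may contain arbitrary separately monotone connectives.
\end{theorem}

\paragraph{Nested relations} Put $\delta=1/(2k+2)$ and $c_i=1-2i\delta$ for $1\le i\le k$. A transitive fuzzy model induces a two-valued model with transitive relations $R_1\subseteq\dots\subseteq R_k$. Here $xR_iy$ iff $R(x,y)>c_i$, and an atom is true iff its value exceeds~$\half$. For a two-valued formula~$\theta$ built from $\neg$, $\land$ and the diamonds $\langle i\rangle$ of these relations, obtain $\theta^*$ by replacing each $\langle i\rangle$ with $\Diamond_{1/2-c_i}$. Since $\half-c_i\le\half-2\delta$, induction using~\eqref{eq:shifted} gives the following.

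\begin{lemma}\label{lem:translation}
If $\theta^*(x)>\half$ then $\theta$ is true at~$x$, and if $\theta^*(x)<\half$ then $\theta$ is false at~$x$. If the model is finite, all atoms have values in $\{0,1\}$, and every degree has distance at least $\delta$ from every~$c_i$, then $|\theta^*(x)-\half|\ge\delta$.\qed
\end{lemma}

Using atoms $s$, $e_i$ and $o_i$, we define the two-valued formulae
\begin{align*}
X\theta&=\textstyle\bigvee_i\bigl(e_i\land\langle i\rangle(o_i\land\theta)\bigr),&
\gamma(p)&=\rho\land\bigl(p\leftrightarrow(s\lor(Xp\land X\neg p))\bigr),\\
\rho&=\textstyle\bigwedge_i\bigl(o_i\to(\neg e_i\land[i]\neg e_i)\bigr),&
D(p)&=\gamma(p)\land[k]\gamma(p),
\end{align*}
and then the fuzzy formulae
\[
\phi_k=\bigl((D(p)\land p)^*\ominus\half\bigr)\land\delta,\qquad
\psi_k=\bigl(\neg(D(p')\land\neg p')^*\bigr)\ominus(\half-\delta).
\]
Both have size $O(k)$.

\begin{lemma}\label{lem:validk}
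$\models_\Kf\phi_k\le\psi_k$.
\end{lemma}
\begin{proof}
We first show that $D(p)\land p\land D(p')\land\neg p'$ is false at every world~$x$ of the induced model. Otherwise $\gamma(p)$ and $\gamma(p')$ hold at~$x$ and at all its $R_k$-successors. Call $(w,v)$ an \emph{$i$-step} if $wR_iv$, $w$ satisfies $e_i$, and $v$ satisfies~$o_i$. If $p$ and $p'$ differ at one of the worlds just mentioned, then by the equivalence in~$\gamma$ they differ at the target of some step from it. So there is an infinite sequence of steps starting at~$x$.

Let $i$ be the largest index used infinitely often, and take two $i$-steps with no larger index between them. The target of the first satisfies~$o_i$. The source of the second satisfies~$e_i$, and is equal to that target or an $R_i$-successor of it. This contradicts~$\rho$.

Now let $\phi_k(x)>0$. By Lemma~\ref{lem:translation}, $D(p)\land p$ is true at~$x$, so $D(p')\land\neg p'$ is false and its translation has value at most~$\half$. Hence $\psi_k(x)\ge\delta\ge\phi_k(x)$.
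\end{proof}

\paragraph{The model} Let $J=2^{k-1}-1$. We use a directed graph with levels $0,\dots,2J$. Level $2j$ contains $u_j,v_j$, and level $2j+1$ contains $u'_j,v'_j,w_j$. The arcs are
\[
u'_j\to u_j,\qquad v'_j\to v_j,\qquad w_j\to u_j,v_j,\qquad u_{j+1}\to u'_j,v'_j,\qquad v_{j+1}\to u'_j,v'_j,w_j .
\]
For $1\le h<2^k$, let $\lambda(h)\in\{1,\dots,k\}$ be the position of the lowest nonzero bit of~$h$. Between two arguments with the same value, $\lambda$ takes a larger value.

If there is a nonempty path from $x$ on level~$h$ to $y$ on level~$h'$, put $R(x,y)=c_i+\delta$, where $i$ is the maximum of $\lambda$ on $\{h'+1,\dots,h\}$. All other degrees are~$0$. This frame is in~$\GL$, and adding loops of degree~$1$ gives a frame in~$\Grz$. We again treat both versions together.

On level~$h$, let $e_i=1$ iff $h\ge1$ and $\lambda(h)=i$, and let $o_i=1$ iff $\lambda(h+1)=i$. Let $s=1$ only at~$v_0$, and let $p=p'=1$ exactly at the worlds $v_j$ and~$w_j$. All other values are~$0$. By the property of~$\lambda$, the formula $\rho$ holds everywhere, and the steps are exactly the arcs of the graph. So $\gamma(p)$ and $\gamma(p')$ hold everywhere. Lemma~\ref{lem:translation} now gives
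\begin{equation}\label{eq:split}
\phi_k(v_J)=\delta,\qquad\psi_k(u_J)=0 .
\end{equation}

\begin{lemma}\label{lem:size}
Let $\chi$ be built with $\Diamond$ and separately monotone connectives from atoms other than $p,p'$. If $\chi(u_J)\ne\chi(v_J)$, then $\chi$ has modal depth at least $J+1$ and size at least $2^{J+1}$.
\end{lemma}
\begin{proof}
Say that a formula $\theta$
\begin{itemize}
\item \emph{splits $j$} if $\theta(u_j)\ne\theta(v_j)$;
\item \emph{varies at $j$} if it is not constant on $\{u'_j,v'_j,w_j\}$;
\item \emph{isolates $j$} if $\theta(w_j)$ lies outside the closed interval with endpoints $\theta(u'_j)$ and $\theta(v'_j)$.
\end{itemize}
The atoms of $\chi$ are constant on each positive level. The degree between worlds joined by a path depends only on their levels. We prove three claims about subformulae $\theta$ of~$\chi$.

\emph{(a) If $\theta$ splits $j+1$, it has a subformula $\Diamond\xi$ such that $\xi$ isolates~$j$.} A minimal subformula splitting $j+1$ has the form $\Diamond\xi$ with $\xi(u_{j+1})=\xi(v_{j+1})$. Apart from loops, $u_{j+1}$ and $v_{j+1}$ see the same worlds, except that only $v_{j+1}$ sees~$w_j$. So $\xi(w_j)$ exceeds both $\xi(u'_j)$ and $\xi(v'_j)$.

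\emph{(b) If $\theta$ varies at $j$, it has a subformula $\Diamond\xi$, and for $j\ge1$ we can choose it so that $\xi$ isolates $j-1$.} A minimal subformula varying at~$j$ has the form $\Diamond\xi$, where $\xi$ does not vary at~$j$. Let $j\ge1$. Each of $u'_j,v'_j,w_j$ sees at least one of $u_j,v_j$, both of $u'_{j-1},v'_{j-1}$, and all worlds on lower levels. If $\xi$ neither split $j$ nor isolated $j-1$, the three maxima defining $\Diamond\xi$ would therefore agree. So $\xi$ isolates $j-1$ or (a) applies to it.

\emph{(c) If $\theta$ isolates $j$, it contains two disjoint occurrences of subformulae that vary at~$j$.} Take a minimal subformula isolating~$j$. It is not an atom. Suppose that it is $\Diamond\xi$, and let $\zeta(x)=\max_{y\ne x}\min(R(x,y),\xi(y))$. The proper successors of~$w_j$ are those of $u'_j$ together with those of~$v'_j$, so $\zeta(w_j)=\max(\zeta(u'_j),\zeta(v'_j))$. Without loops, $\Diamond\xi=\zeta$ does not isolate~$j$. With loops, $\Diamond\xi=\max(\xi,\zeta)$, and $\xi$ does not isolate~$j$. Then the value at $w_j$ is at most the larger of the other two values. It is also at least the value at any $x\in\{u'_j,v'_j\}$ with $\xi(x)\le\xi(w_j)$, and such an~$x$ exists. So this case is impossible too.

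The minimal subformula is thus a connective applied to arguments that do not isolate~$j$. If at most one of them varied at~$j$, separate monotonicity would keep the value at $w_j$ between the other two. This proves~(c).

By (b), (c) and induction, a subformula isolating~$j$ has modal depth at least $j+1$ and at least $2^{j+2}$ nodes. Now apply (a) to~$\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Validity is Lemma~\ref{lem:validk}. By~\eqref{eq:split}, a Craig interpolant takes different values at $v_J$ and~$u_J$. A uniform interpolant of $\phi_k\ge\delta$ implies $\psi_k\ge\delta$, where we may assume that $p'$ does not occur in the interpolant. So it holds at $v_J$ and fails at~$u_J$. In both cases Lemma~\ref{lem:size} applies, and $J+1=2^{k-1}$.
\end{proof}

\section{Normal Forms and Types}\label{sec:normal}

We turn to the upper bounds. \emph{Flat} formulae are built from constants and shifted literals $S_b\ell$ by $\land$, $\lor$, $\Diamond_b$ and $\Box_b$. The numbers $b$ are their \emph{offsets}. For $\phi$ in negation normal form, define a flat formula $\phi^b$ equivalent to $S_b\phi$ by $c^b=\clip{c+b}$, $\ell^b=S_b\ell$, distribution over $\land$ and $\lor$, and
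\[
(\phi\ominus c)^b=\phi^{b-c}\lor\clip b,\quad(\phi\oplus c)^b=\phi^{b+c}\land\clip{1+b},\quad(\Diamond\phi)^b=\Diamond_b\phi^b,\quad(\Box\phi)^b=\Box_b\phi^b.
\]
Taking $b=0$, every formula has a flat equivalent of linear size.

Fix a threshold $A\in(0,1]$. The \emph{cut} $U_\mu$ of a modal formula~$\mu$ is $[A-b,\infty)$ if $\mu=\Diamond_b\theta$, and $(1+b-A,\infty)$ if $\mu=\Box_b\theta$. Cuts are linearly ordered by inclusion. We write $M_\mu$ for the operator of~$\mu$ and $\arg\mu$ for its argument. Define $x\Vdash_A\theta$ to mean $\theta(x)\ge A$ for constants and shifted literals, classically for $\land$ and $\lor$, and by
\begin{align*}
x\Vdash_A\mu=\Diamond_b\theta&\iff0\in U_\mu,\text{ or }y\Vdash_A\theta\text{ for some $y$ with }R(x,y)\in U_\mu,\\
x\Vdash_A\mu=\Box_b\theta&\iff0\notin U_\mu,\text{ and }y\Vdash_A\theta\text{ for all $y$ with }R(x,y)\in U_\mu.
\end{align*}
By~\eqref{eq:shifted} and induction,
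\begin{equation}\label{eq:forcing}
\theta(x)>A\ \Longrightarrow\ x\Vdash_A\theta\ \Longrightarrow\ \theta(x)\ge A,
\end{equation}
and on finite models the second implication is an equivalence. For a set $\Gamma$ of flat formulae, $x\Vdash_A\Gamma$ refers to all its members.

Now fix a flat formula~$\phi$ and a set $P$ of atoms to be eliminated. Let $\Sigma$ be the set of flat subformulae of~$\phi$, and let $n=|\Sigma|$.

\begin{defn}
An \emph{$A$-type} is a set $t\subseteq\Sigma$ that contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions, and that is consistent in the following sense: its constants are at least~$A$, the cuts of its boxes omit~$0$, and some valuation gives all its shifted literals value at least~$A$. We write $L(t)$ for the conjunction of the shifted literals in~$t$ whose atoms are not in~$P$. For a degree $r$ and a modal formula $\mu\in t$, put
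\begin{align*}
t[r]&=\{\nu,\arg\nu\mid\nu\in t\text{ a box},\ r\in U_\nu\},\\
t_\mu&=\{\arg\mu\}\cup\{\nu,\arg\nu\mid\nu\in t\text{ a box},\ U_\mu\subseteq U_\nu\}.
\end{align*}
\end{defn}

If $\mu$ is a diamond, then $t_\mu=\{\arg\mu\}\cup t[\min U_\mu]$. Each $t[r]$ is either empty or equal to $t_\nu$, where $\nu\in t$ is a box with the smallest cut containing~$r$. In a transitive model, $\tp(x)=\{\theta\in\Sigma\mid x\Vdash_A\theta\}$ is an $A$-type, and
\begin{equation}\label{eq:propagate}
\tp(x)[R(x,y)]\subseteq\tp(y).
\end{equation}
Conversely, types can be assembled into models.

\begin{lemma}\label{lem:tree}
Consider a tree whose edges have degrees in $(0,1]$, and whose nodes~$u$ carry valuations and $A$-types~$t_u$. Assume that
\begin{enumerate}
\item the shifted literals in $t_u$ have value at least $A$ at~$u$;
\item $t_u[r]\subseteq t_v$ for every edge from $u$ to $v$ of degree~$r$;
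\item for each diamond $\mu\in t_u$ with $0\notin U_\mu$, some edge with degree in $U_\mu$ leads from $u$ to a node~$v$ with $\arg\mu\in t_v$.
\end{enumerate}
Let $R(u,v)$ be the least degree on the path from $u$ to a proper descendant~$v$, and $0$ for other pairs. Then $R$ is transitive and $u\Vdash_At_u$ for all~$u$.

Suppose that all cuts contain~$1$ and that each $t_u$ contains the arguments of its boxes. Then the same holds after adding loops of degree~$1$, and condition~3 is needed only when $\arg\mu\notin t_u$.
\end{lemma}
\begin{proof}
Induction on formulae. If $\nu\in t_u$ is a box and $R(u,v)\in U_\nu$ for a proper descendant~$v$, then all edges on the path have degree in~$U_\nu$. So condition~2 carries $\nu$ and $\arg\nu$ down to~$v$. The other cases are immediate.
\end{proof}

Finally, we record how these notions depend on~$A$. Put $a_0=0$. Let $a_1<\dots<a_K=1$ list those numbers in $(0,1]$ that are $1$, a constant in~$\Sigma$, or of the form $b$, $1+b$ or $(1+b+b')/2$ for offsets $b,b'$ in~$\Sigma$. Thus $K=O(n^2)$. Consistency, inclusion between cuts, and membership of $0$ or $1$ in a cut are all decided by conditions $A\le a_j$. So they are constant on each interval $I_j=(a_{j-1},a_j]$. Moreover, as $A$ decreases, every type remains a type, and the sets $t_\mu$ can only shrink.

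\section{Uniform Interpolation of Threshold Judgements}\label{sec:judgements}

\begin{theorem}[Uniform interpolation for judgements]\label{thm:judgements}
Over $\GL$ and over $\Grz$, every judgement $\phi\bowtie c$ has a uniform interpolant w.r.t.\ each atom. It uses only atoms of~$\phi$, and has modal depth $2^{O(|\phi|)}$ and size $2^{2^{O(|\phi|)}}$.
\end{theorem}

Let $\C$ be $\GL$ or $\Grz$, let $\phi$ be flat, and fix~$A$. A modal subformula whose cut contains~$0$ or omits~$1$ has constant truth value under $\Vdash_A$, and we replace it by $0$ or $1$ accordingly. In the case of $\Grz$, we use only types that contain the arguments of their boxes. The \emph{demands} of a type~$t$ are its modal formulae, except that for $\Grz$ we omit the diamonds $\mu$ with $\arg\mu\in t$. A \emph{variant} of a world~$x$ is a world of a model on~$\C$ that agrees with $x$ on all formulae without atoms from~$P$.

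\begin{defn}
In a model on $\C$, the \emph{rank} $\rk(\Gamma,x)\in\{1,2,\dots,\infty\}$ of $\Gamma\subseteq\Sigma$ at~$x$ is defined inductively. We have $\rk(\Gamma,x)\le h$, for finite $h\ge1$, if there is a type $t\supseteq\Gamma$ with $x\Vdash_AL(t)$ such that
\begin{itemize}
\item[(R1)] $\rk(t_\nu,y)<h$ for all boxes $\nu\in t$ and all $y\ne x$ with $R(x,y)\in U_\nu$;
\item[(R2)] for each diamond demand $\mu$ of $t$, there is $y$ with $R(x,y)\in U_\mu$ and $\rk(t_\mu,y)<h$.
\end{itemize}
\end{defn}

\begin{lemma}\label{lem:rank}
If $x\Vdash_A\Gamma$, then $\rk(\Gamma,x)<\infty$. If $\rk(\Gamma,x)<\infty$, then $x$ has a variant $u$ with $u\Vdash_A\Gamma$.
\end{lemma}
\begin{proof}
For the first claim, use induction on the finite order, starting from its maximal worlds. Take $t=\tp(x)$ and apply~\eqref{eq:propagate}. Every diamond demand has a witness other than~$x$.

For the second claim, we build a tree. Each node $u$ has a world~$y_u$, a label~$\Gamma_u$, and a type $t_u$ witnessing the rank of $\Gamma_u$ at~$y_u$. If $\Gamma_u=\emptyset$, we take $t_u=\emptyset$. The root has world~$x$ and label~$\Gamma$. A node $u$ has the following children.
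\begin{itemize}
\item For each $z\ne y_u$ with $r=R(y_u,z)>0$, a child with world $z$, label $t_u[r]$ and edge degree~$r$.
\item For each diamond demand $\mu$ of $t_u$, a child whose world is given by (R2), with label $(t_u)_\mu$ and edge degree $\min U_\mu$.
\end{itemize}
Along each branch the rank decreases until the label is empty, and from then on the worlds strictly ascend. So the tree is finite. At~$u$, copy the atoms outside $P$ from~$y_u$, and choose the atoms in $P$ so as to satisfy the shifted literals of~$t_u$. Lemma~\ref{lem:tree} gives a model on~$\C$, with relation $R'$ say, whose root satisfies~$\Gamma$.

By transitivity, $R'(u,v)\le R(y_u,y_v)$. For each $z$ with $R(y_u,z)>0$, there is $v$ with $y_v=z$ for which equality holds. By induction on formulae, each $u$ is therefore a variant of~$y_u$.
\end{proof}

We express finiteness of the rank by unfolding its definition and stopping at suitable repetitions. A \emph{history} $H$ is a finite sequence of pairs $(\mu,\Delta)$, where $\mu\in\Sigma$ is modal and $\Delta\subseteq\Sigma$. A pair $(\mu,\Delta)$ is \emph{blocked} by~$H$ if it has an occurrence in~$H$ such that all later entries $(\kappa,\Delta')$ satisfy $U_\kappa\subseteq U_\mu$. Define
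\[
G(\Gamma,H)=\bigvee_{t\supseteq\Gamma}\Bigl(L(t)\land\bigwedge_{\mu\text{ a demand of }t}G_{t,\mu}\Bigr),
\]
where $t$ ranges over types and
\[
G_{t,\mu}=\begin{cases}
0&\text{if $(\mu,t_\mu)$ is blocked by $H$ and $\mu$ is a diamond,}\\
1&\text{if $(\mu,t_\mu)$ is blocked by $H$ and $\mu$ is a box,}\\
M_\mu\,G\bigl(t_\mu,\,H\cdot(\mu,t_\mu)\bigr)&\text{otherwise.}
\end{cases}
\]
Write $G(\Gamma)$ for the formula obtained with the empty history. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:termination}
The histories arising in $G(\Gamma)$ have length less than $4^n$.
\end{lemma}

\begin{lemma}\label{lem:blocking}
In every model on $\C$, we have $x\Vdash_AG(\Gamma)$ iff $\rk(\Gamma,x)<\infty$.
\end{lemma}

The formula $G(\{\phi\})$ depends only on the interval $I_j$ containing~$A$, and we call it~$\chi_j$. It uses only atoms of $\phi$ outside~$P$. The recursion has depth at most $4^n$ and makes at most $n2^n$ calls at each step. So $\chi_j$ has modal depth at most $4^n$ and size $2^{2^{O(n)}}$.

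\begin{proposition}\label{prop:variant}
For $A\in I_j$, we have $\chi_j(x)\ge A$ iff $x$ has a variant $u$ with $\phi(u)\ge A$.
\end{proposition}
\begin{proof}
From left to right, use Lemmas~\ref{lem:blocking} and~\ref{lem:rank}. Conversely, the same lemmas give $\chi_j(u)\ge A$, and $\chi_j(x)=\chi_j(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:judgements}]
Take $P=\{p\}$. Upper bounds on $\phi$ are lower bounds on $\neg\phi$. Discarding the trivial judgements, we are left with $\phi\ge A$ for $0<A\le1$ and $\phi>A$ for $0\le A<1$.

Let $A\in I_j$. Each world is its own variant, so $\phi\ge A$ implies $\chi_j\ge A$. If $\chi_j(x)\ge A$, then every $p$-free consequence of $\phi\ge A$ holds at a variant of~$x$, and hence at~$x$. So $\chi_j\ge A$ is a uniform interpolant.

For $\phi>A$, choose $j$ with $a_{j-1}\le A<a_j$. Applying Proposition~\ref{prop:variant} to all thresholds in $(A,a_j]$ shows that $\chi_j(x)>A$ iff $\phi(u)>A$ for some variant $u$ of~$x$. So $\chi_j>A$ is a uniform interpolant.
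\end{proof}

By Theorem~\ref{thm:failure}, the formulae $\chi_j$ cannot in general be merged within the logic, even using hedges. They can be merged with the binary \L{}ukasiewicz sum $r\oplus r'=\min(1,r+r')$.

\begin{corollary}\label{cor:sum}
Over $\GL$ and over $\Grz$, for every non-expansive formula $\phi$, the formula
\[
\chi=\bigoplus_{j=1}^K\bigl((\chi_j\land a_j)\ominus a_{j-1}\bigr)
\]
satisfies $\phi\le\chi$, and $\chi\le\psi$ for every non-expansive $\psi$ without atoms from $P$ such that $\phi\le\psi$.
\end{corollary}
\begin{proof}
Let $f(x)$ be the supremum of $\phi(u)$ over the variants $u$ of~$x$. Then $f$ has both properties. By Proposition~\ref{prop:variant}, $\chi_j(x)$ and $f(x)$ agree after clamping to $[a_{j-1},a_j]$. So the $j$-th summand is $(f\land a_j)\ominus a_{j-1}$, and the sum is~$f$.
\end{proof}

\begin{remark}[The role of shifts]
Suppose that there are only $k$ distinct cuts. Consider a stretch of a history in which all cuts are contained in~$U$. Among the entries with cut exactly~$U$, the sets of inherited boxes increase and no entry repeats. So there are at most $n(n+1)$ such entries. By induction on~$k$, histories are shorter than $(n^2+n+1)^k$. Without shifts we have $k\le2$, and so interpolants of judgements have polynomial modal depth and size $2^{n^{O(1)}}$. The additional exponential is thus due to the shifts.
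\end{remark}

\section{Craig Interpolation}\label{sec:craig}

When infinite paths are allowed, no blocking is needed. The construction then becomes monotone in the threshold, and the formulae for different thresholds can be merged by a disjunction.

\begin{theorem}[Craig interpolation]\label{thm:craig}
Let $\C$ be $\Kf$ or $\Sf$. If $\models_\C\phi\le\psi$, then this inequality has a Craig interpolant of modal depth $2^{O(|\phi|+|\psi|)}$ and size $2^{2^{O(|\phi|+|\psi|)}}$.
\end{theorem}
\begin{proof}
First let $\C=\Kf$. Let $\phi$ be flat, and let $\bar\psi$ be a flat form of $\neg\psi$, with $n'$ flat subformulae. Let $P$ consist of the atoms of $\phi$ not in~$\psi$, and put $N=2^{n+n'}$. Define $F^A_0(\Gamma)=1$ and
\[
F^A_{m+1}(\Gamma)=\bigvee_{t\supseteq\Gamma}\Bigl(L(t)\land\bigwedge_{\mu\in t\text{ modal}}M_\mu F^A_m(t_\mu)\Bigr),
\qquad
\chi=\bigvee_{j=1}^K\bigl(a_j\land F^{a_j}_N(\{\phi\})\bigr),
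\]
where $t$ ranges over $A$-types. The formula $\chi$ has the required atoms, depth and size. By the end of Section~\ref{sec:normal}, $F_m^A$ depends only on the interval containing~$A$. By induction on~$m$, it can only become weaker, under $\Vdash_B$ for any~$B$, when we decrease $A$, $m$ or~$\Gamma$.

By~\eqref{eq:propagate} and induction, $x\Vdash_A\Gamma$ implies $x\Vdash_AF^A_m(\Gamma)$. So $0<A<\phi(x)$ implies $\chi(x)\ge A$ by~\eqref{eq:forcing}. This shows $\phi\le\chi$.

Suppose that $\psi(x)<A<\chi(x)$ in some transitive model. Then $x\Vdash_AF_N^{a_j}(\{\phi\})$ for some $a_j\ge A$, and so $x\Vdash_AF^A_N(\{\phi\})$. Choose $B$ with $1-A<B<\bar\psi(x)$. Let $\tau(y)$ be the $B$-type of a world $y$ with respect to~$\bar\psi$; thus $\bar\psi\in\tau(x)$. The sets
\[
Q_m=\{(\Gamma,\tau(y))\mid\Gamma\subseteq\Sigma,\ y\Vdash_AF^A_m(\Gamma)\}
\]
decrease with $m$. They have at most $N$ elements, and contain $(\{\phi\},\tau(x))$ for $m\le N$. So $Q_m=Q_{m+1}$ for some $m<N$.

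We build a tree labelled by elements of $Q_m$, with root label $(\{\phi\},\tau(x))$. For a node $u$ labelled $(\Gamma,\tau)$, choose a world $y_u$ with $\tau(y_u)=\tau$ and $y_u\Vdash_AF^A_{m+1}(\Gamma)$. Choose a type $t_u\supseteq\Gamma$ whose disjunct holds at~$y_u$. The node has the following children.
\begin{itemize}
\item For each $z$ with $r=R(y_u,z)>0$, a child labelled $(t_u[r],\tau(z))$ with edge degree~$r$. This label is in $Q_m$, by a box conjunct or because $t_u[r]$ is empty.
\item For each diamond $\mu\in t_u$ with $0\notin U_\mu$, a child labelled $((t_u)_\mu,\tau(z))$ with edge degree $\min U_\mu$. Here $z$ witnesses the conjunct for~$\mu$.
\end{itemize}
At $u$, copy the atoms outside $P$ from $y_u$, and choose those in $P$ so as to satisfy the shifted literals of~$t_u$.

Lemma~\ref{lem:tree} applies to the $A$-types $t_u$. It also applies to the $B$-types $\tau(y_u)$. For these, condition~1 holds because $\bar\psi$ has no atoms from~$P$. Condition~2 follows from~\eqref{eq:propagate}, since each edge degree is at most the corresponding $R(y_u,z)$. Condition~3 holds by the children of the first kind. At the root of the resulting transitive model, $\phi\ge A$ and $\psi\le1-B<A$, a contradiction. So $\chi\le\psi$.

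Now let $\C=\Sf$. For $\theta$ in negation normal form, obtain $\theta^+$ by recursively replacing $\Diamond\xi$ with $\xi\lor\Diamond\xi$ and $\Box\xi$ with $\xi\land\Box\xi$. The value of $\theta^+$ in a transitive model is the value of $\theta$ after setting all loops to~$1$, an operation that preserves transitivity. Hence $\models_\Kf\phi^+\le\psi^+$, and any Craig interpolant of this inequality is one of $\phi\le\psi$ over~$\Sf$. The two copies of each $\xi$ receive the same offset. So the flat forms of $\phi^+$ and $\neg\psi^+$ have only $O(|\phi|+|\psi|)$ distinct subformulae, and the bounds above depend only on this number.
\end{proof}

By Theorem~\ref{thm:lower}, the bounds in Theorems~\ref{thm:judgements} and~\ref{thm:craig} and the size of the formula in Corollary~\ref{cor:sum} are optimal up to the constant in the top exponent.

\section{Conclusions}

Over arbitrary frames, interpolation in non-expansive fuzzy modal logic behaves as in the two-valued case. Over transitive frames it does not. None of the four standard transitive classes has uniform interpolation for formulae, and the two whose two-valued counterparts have it lack even Craig interpolation. What remains is uniform interpolation for judgements over finite orders, and Craig interpolation over $\Kf$ and $\Sf$, in both cases at doubly exponential size. In particular, the passage from judgements to formulae in~\cite{GSW26} depends on the frame class.

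Two questions remain. Our results concern transitivity with respect to the minimum, and we do not know the corresponding picture for other t-norms. Also, Corollary~\ref{cor:sum} interpolates only non-expansive input formulae. It leaves open which extensions of the logic, if any, are closed under uniform interpolation over finite fuzzy orders.

\appendix
\section{Appendix: Deferred Proofs}

\subsection*{Details for Section~\ref{sec:judgements}}

\begin{proof}[Proof of Lemma~\ref{lem:termination}]
Consider a history whose $j$-th entry is $(\mu_j,(t_j)_{\mu_j})$, so that $t_{j+1}\supseteq(t_j)_{\mu_j}$. Let $B_j$ be the set of boxes $\nu\in t_j$ with $U_{\mu_j}\subseteq U_\nu$, and put $B_0=\emptyset$. The $j$-th entry is determined by $\mu_j$ and~$B_j$. Boxes \emph{persist}: if $\nu\in B_j$ and $U_{\mu_{j+1}}\subseteq U_\nu$, then $\nu\in B_{j+1}$.

We assign a letter to each position~$j$. If $B_j\setminus B_{j-1}$ is nonempty, the letter is $\nu^+$, for an element $\nu$ of this set with the largest cut. Otherwise the letter is~$\mu_j$. In both cases, the cut of the letter contains~$U_{\mu_j}$. Order the at most $2n$ letters linearly so that larger cuts give larger letters. Among letters with the same cut, those marked $+$ are the larger ones.

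We claim that between two equal letters, at positions $i<j$, there is a larger letter. Suppose not, and let $U$ be the cut of the repeated letter. Then $U_{\mu_l}\subseteq U$ for $i\le l\le j$.

If the letter is $\nu^+$, then $\nu$ persists from $B_i$ to $B_{j-1}$. This contradicts the choice of the letter at~$j$. Otherwise $\mu_i=\mu_j$, and persistence gives $B_i\subseteq B_j$. An element of $B_j\setminus B_i$ would lie in $B_l\setminus B_{l-1}$ for some $i<l\le j$. The letter at $l$ would then be marked $+$ and have a cut containing~$U$, so it would be larger. Hence $B_i=B_j$, and the two entries are equal. But then the $j$-th entry was blocked, a contradiction.

In a word with the claimed property, the largest letter occurs at most once. By induction, such a word over $s$ letters has length less than~$2^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocking}]
We prove two claims by induction along the recursion, which terminates by Lemma~\ref{lem:termination}. For the empty history they give the lemma. The pairs blocked by $H\cdot(\mu,\Delta)$ are $(\mu,\Delta)$ itself and the pairs $(\kappa,\Delta')$ blocked by $H$ with $U_\mu\subseteq U_\kappa$. We call the latter \emph{old}. For an old pair, transitivity gives
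\begin{equation}\label{eq:old}
R(x,y)\in U_\mu\ \text{ and }\ R(y,z)\in U_\kappa\quad\Longrightarrow\quad R(x,z)\in U_\kappa .
\end{equation}

\emph{Claim 1. Let $\rk(\Gamma,x)=h<\infty$. Suppose that $\rk(\Delta,z)\ge h$ whenever $(\kappa,\Delta)$ is blocked by~$H$, $\kappa$ is a diamond, and $R(x,z)\in U_\kappa$. Then $x\Vdash_AG(\Gamma,H)$.}

Let $t$ witness the rank. We show that its disjunct holds. For a diamond demand~$\mu$, condition (R2) and the hypothesis show that $(\mu,t_\mu)$ is not blocked. Among the $y$ with $R(x,y)\in U_\mu$, choose one that minimizes $\rk(t_\mu,y)$; this rank is below~$h$. The hypothesis of the claim holds for $t_\mu$, $y$ and the extended history. For old pairs this follows from~\eqref{eq:old}, and for the new pair from transitivity and minimality. So $y$ witnesses $G_{t,\mu}$.

A blocked box contributes~$1$. For any other box $\nu\in t$, let $R(x,y)\in U_\nu$. If $y\ne x$, then $\rk(t_\nu,y)<h$ by (R1). If $y=x$, then we are in the case of $\Grz$, so $t_\nu\subseteq t$ and $t$ witnesses $\rk(t_\nu,x)\le h$. In either case, the hypothesis holds at~$y$ by~\eqref{eq:old}. So $G_{t,\nu}$ holds at~$x$.

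\emph{Claim 2. Let $\rk(\Gamma,x)=\infty$. Suppose that $\rk(\Delta,z)<\infty$ whenever $(\kappa,\Delta)$ is blocked by~$H$, $\kappa$ is a box, $z\ne x$, and $R(x,z)\in U_\kappa$. Then $x\nVdash_AG(\Gamma,H)$.}

Let $t\supseteq\Gamma$ be a type with $x\Vdash_AL(t)$. The model is finite, so (R1) or (R2) fails even for $h=\infty$. After a move from $x$ to~$y$, the hypothesis continues to hold for old pairs. This follows from~\eqref{eq:old}, since $R(y,z)>0$ and $z\ne y$ imply $z\ne x$ in a finite order.

Suppose that (R1) fails for a box~$\nu$. By the hypothesis, $(\nu,t_\nu)$ is not blocked. Among the $y$ with $R(x,y)\in U_\nu$ and $\rk(t_\nu,y)=\infty$, choose one that is maximal in the order. By transitivity and maximality, the hypothesis holds at $y$ for the new pair as well. So $y$ refutes $G_{t,\nu}$.

Suppose that (R2) fails for a diamond~$\mu$. If $(\mu,t_\mu)$ is blocked, then $G_{t,\mu}=0$. Otherwise, every $y$ with $R(x,y)\in U_\mu$ has $\rk(t_\mu,y)=\infty$ and satisfies the hypothesis. By induction, no such $y$ witnesses $G_{t,\mu}$.

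So every disjunct of $G(\Gamma,H)$ fails at~$x$.
\end{proof}

\end{document}
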